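\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Op}{O_{\Pr}}

\title{A Short Proof that Latent Linear Structure\\
Can Be Estimated Consistently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a data matrix with a fixed number of columns and a growing number
of rows, whose expected rows lie in an unknown linear space. Chen and Storey
showed that this space and its dimension can be recovered from a diagonally
adjusted Gram matrix. We give a self-contained proof based on one fourth-moment
expansion and one matrix identity. Cutting the spectrum at a level, instead of
at an index, lets a single inequality bound the errors in both the space and
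its dimension. No law of large numbers, central limit theorem or perturbation
theorem is invoked. The proof also removes one of the original assumptions, and
it shows that the threshold for the dimension need not depend on the unknown
speed at which the Gram matrix of the coefficients converges.
\end{abstract}

\section{Introduction}

In genomic studies, many thousands of variables are measured on a few samples,
and much of their systematic variation comes from a small number of unobserved
sources. Factor models and admixture models express this by confining the mean
vectors of the variables to a common linear space.

Formally, one observes a $k\times n$ matrix $Y=(y_{ij})$ with
\begin{equation}\label{model}
\E[Y\mid M]=\Phi M,
\end{equation}
where the $r\times n$ matrix $M$ holds the latent variables and the
$k\times r$ matrix $\Phi$ holds their coefficients. The targets are the row
space $\Pi_M$ of $M$ and its dimension $r$, as $k\to\infty$ with $n$ fixed.

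Building on \citet{Leek}, \citet{CS} subtract a diagonal matrix of estimated
variances from $k^{-1}Y^TY$ and keep the eigenvectors whose eigenvalues exceed
a threshold. Their main result, Theorem~9, states that this procedure is
consistent. It collects their Theorem~2 and Corollary~3, on almost sure (a.s.)
convergence, and their Theorem~5, on the dimension. We prove all four
statements. Appendix~\ref{app:rel} compares our argument with theirs and with
the standard route through Weyl's inequality and the Davis--Kahan theorem, and
it credits the classical ideas that we use.

Section~\ref{sec:space} treats the space and Section~\ref{sec:dim} its
dimension. Section~\ref{sec:exp} supplies the variance estimates and states the
main theorem. Section~\ref{sec:ran} allows $\Phi$ to be random, and
Section~\ref{sec:disc} is a discussion. The proofs are in
Appendix~\ref{app:proofs}.

\section{Recovering the Latent Space with Probability One}\label{sec:space}

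The plan is to compare the adjusted Gram matrix with the noiseless Gram matrix
\[
H_k=M^T(k^{-1}\Phi^T\Phi)M,
\]
whose range is exactly $\Pi_M$ once $k$ is large. There are two steps.
\begin{itemize}
\item Apart from the error in the estimated variances, the two matrices differ
by a single centered average. Its fourth moment gives both its a.s.\ limit and
its rate.
\item This difference bounds the error in the projection onto the eigenvectors
above a given level. That error in turn bounds the error in their number.
\end{itemize}

\subsection{Assumptions and Notation}

All statements are conditional on $M$, and $\Phi$ is deterministic until
Section~\ref{sec:ran}. We write $\|\cdot\|$ for the Frobenius norm. The
following assumptions are contained in those with the same labels in
\citet{CS}.
\begin{description}
\item[A1)] $M$ has rank $r$, with $1\le r<n$. For each $k$, the entries
$y_{ij}$ are independent with variances $\delta_{ij}$, and
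$\E[y_{ij}^8]\le C$ for a constant $C$ not depending on $i,j,k$.
\item[A2)] $c_k=\|k^{-1}\Phi^T\Phi-W\|\to0$ for some positive definite $W$.
\end{description}
Let $P$ be the orthogonal projection onto $\Pi_M$. The matrix $H=M^TWM$ is
positive semidefinite and has the same kernel as $M$, so its eigenvalues are
$\alpha_1\ge\dots\ge\alpha_r>0=\alpha_{r+1}=\dots=\alpha_n$.

Put $D_k=k^{-1}\sum_{i=1}^k\diag(\delta_{i1},\dots,\delta_{in})$. For any
diagonal estimate $\hat D_k$ of $D_k$, including $D_k$ itself, define
\[
\hat R_k=k^{-1}Y^TY-\hat D_k,\qquad
\varepsilon_k=\|\hat D_k-D_k\|,\qquad
\xi_k=\|\hat R_k-H_k\|.
\]
Let $\hat\alpha_{k,1}\ge\dots\ge\hat\alpha_{k,n}$ be the eigenvalues of
$\hat R_k$, with orthonormal eigenvectors $\hat u_{k,i}$, and let
$\hat P_{k,m}=\sum_{i\le m}\hat u_{k,i}\hat u_{k,i}^T$.

Convergence of linear spaces means convergence of their orthogonal projections.
Chen and Storey also compare projections in their simulations, although their
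theorems are written with symmetric differences of sets. Appendix~\ref{app:rel}
shows that this set notation cannot be taken literally.

\subsection{$\hat R_k$ Is Close to $H_k$}

\begin{lemma}\label{lem:mom}
For each $k$, let $X_1,\dots,X_k$ be independent random $n\times n$ matrices,
possibly depending on $k$, whose entries have fourth moments at most $C$. Then
$S_k=k^{-1}\sum_i(X_i-\E X_i)$ satisfies
\[
\E\|S_k\|^4\le48Cn^4k^{-2},\qquad
\|S_k\|\to0\ \text{a.s.},\qquad
\|S_k\|=\Op(k^{-1/2}).
\]
\end{lemma}

Take $X_i=y_i^Ty_i$, where $y_i$ is the $i$th row of $Y$. By A1) and the
Cauchy--Schwarz inequality, $\E[(y_{ij}y_{il})^4]\le C$. By independence within
rows, $\E[k^{-1}Y^TY]=H_k+D_k$. So the three conclusions of Lemma~\ref{lem:mom}
hold for $\zeta_k=\|k^{-1}Y^TY-D_k-H_k\|$. Directly from the definitions,
\begin{equation}\label{tri}
\xi_k\le\zeta_k+\varepsilon_k,\qquad \|H_k-H\|\le\|M\|^2c_k .
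\end{equation}

\subsection{One Inequality Controls the Space and Its Dimension}

For a real symmetric matrix $A$ with eigenvalues
$\lambda_1(A)\ge\dots\ge\lambda_n(A)$, let $N_t(A)$ be the number of
eigenvalues greater than $t$. Let $P_t(A)$ be the orthogonal projection onto
the span of their eigenvectors.

\begin{lemma}\label{lem:cut}
Let $A$ and $B$ be real symmetric $n\times n$ matrices. Then
$|\lambda_m(A)-\lambda_m(B)|\le\|A-B\|$ for every $m$. If $t$ is at distance at
least $g>0$ from every eigenvalue of $B$, then
\[
|N_t(A)-N_t(B)|\;\le\;\|P_t(A)-P_t(B)\|^2\;\le\;\|A-B\|^2/g^2 .
\]
\end{lemma}

Set $\gamma=\alpha_r/3$ and suppose that $\|M\|^2c_k\le\gamma$, which by A2)
holds for all large $k$. Then $\lambda_r(H_k)\ge2\gamma$ by \eqref{tri} and
Lemma~\ref{lem:cut}. The range of $H_k$ lies in the $r$-dimensional space
$\Pi_M$, so it equals $\Pi_M$, and the other eigenvalues of $H_k$ are zero.
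Lemma~\ref{lem:cut} with $A=\hat R_k$, $B=H_k$ and $g=t$ now gives
\begin{equation}\label{key}
\boxed{\;|N_t(\hat R_k)-r|\;\le\;\|P_t(\hat R_k)-P\|^2\;\le\;(\xi_k/t)^2
\qquad\text{for all }0<t\le\gamma.\;}
\end{equation}
The left side is an integer, so it vanishes as soon as $\xi_k<t$. Taking
$t=\gamma$ leads to our first theorem.

\begin{theorem}\label{thm:as}
Assume A1), A2) and $\varepsilon_k\to0$ a.s. Then, with probability one,
\[
\|\hat R_k-H\|\to0,\qquad
\max_i|\hat\alpha_{k,i}-\alpha_i|\to0,\qquad
\|\hat P_{k,r}-P\|\to0,
\]
and for all large $k$ the eigenspaces of the $r$ largest eigenvalues of
$\hat R_k$ together have dimension exactly $r$. If $\alpha_i$ is a simple
eigenvalue of $H$, the line spanned by $\hat u_{k,i}$ converges a.s.\ to its
eigenspace.
\end{theorem}

The case $\hat D_k=D_k$ is Theorem~2 and Corollary~3 of \citet{CS}.

\section{Recovering the Dimension of the Latent Space}\label{sec:dim}

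The level $\gamma$ is unknown, so we use \eqref{key} at a level that tends to
zero more slowly than $\xi_k$. Given thresholds $t_k>0$, define
\[
\hat r=N_{t_k}(\hat R_k),\qquad
\rho_k=\max\{k^{-1/2},\varepsilon_k\},\qquad
\tau_k=\max\{\rho_k,c_k\}.
\]
Both $t_k$ and $\varepsilon_k$ may be random. A quantity is $\Op(\rho_k)$ if
its ratio to $\rho_k$ is bounded in probability, and likewise for $\tau_k$.

\begin{theorem}\label{thm:rank}
Under A1) and A2),
\[
\max_i|\hat\alpha_{k,i}-\alpha_i|\le\|\hat R_k-H\|=\Op(\tau_k).
\]
If $t_k\to0$ and $\rho_k/t_k\to0$ in probability, then
\[
\Pr(\hat r=r)\to1,\qquad \|\hat P_{k,\hat r}-P\|=\Op(\rho_k),
\]
and $\hat\alpha_{k,i}/t_k$ tends in probability to $0$ for $i>r$ and to
$\infty$ for $i\le r$. The last limit holds a.s.\ if $t_k\to0$ and
$\varepsilon_k\to0$ a.s.
\end{theorem}

Theorem~5 of \citet{CS} follows on taking $t_k=\tilde c\tilde\tau_k$ in their
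notation. That theorem has two further hypotheses. One is their A3), which
requires certain averages of moments to converge. The other is $c_k=o(t_k)$,
which ties the threshold to the unobserved $\Phi$. Neither is needed.

\section{Applying the Results to Exponential Families}\label{sec:exp}

It remains to construct $\hat D_k$. As in Lemma~8 of \citet{CS}, suppose that a
known function $v$ satisfies
\begin{equation}\label{v}
\E[v(y_{ij})]=\delta_{ij}\quad\text{and}\quad\E[v(y_{ij})^4]\le C
\qquad\text{for all }i,j,k.
\end{equation}
Their leading examples are the natural exponential families whose variance at
mean $\theta$ is $\delta=b_0+b_1\theta+b_2\theta^2$ \citep{Morris}, with
$b_2\ne-1$. There $\E[b_0+b_1y+b_2y^2]=(1+b_2)\delta$, so they take
$v(y)=(b_0+b_1y+b_2y^2)/(1+b_2)$, whose fourth moment is bounded under A1).
The estimator is computed as follows.
\begin{enumerate}
\item Form $\hat R_k$ with
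$\hat D_k=k^{-1}\sum_{i=1}^k\diag(v(y_{i1}),\dots,v(y_{in}))$.
\item Let $\hat\Pi_M$ be the span of the eigenvectors of $\hat R_k$ with
eigenvalues above $t_k$. Its dimension is $\hat r$ and its projection is
$\hat P_{k,\hat r}$.
\end{enumerate}

\begin{theorem}[Main theorem]\label{thm:main}
Assume A1), A2) and \eqref{v}, and use this $\hat D_k$.
\begin{enumerate}
\item[(a)] All conclusions of Theorem~\ref{thm:as} hold. In particular,
$\hat R_k\to H$ and $\hat P_{k,r}\to P$ a.s.
\item[(b)] If $t_k\to0$ and $\sqrt k\,t_k\to\infty$ in probability, then
$\Pr(\hat r=r)\to1$ and $\|\hat P_{k,\hat r}-P\|=\Op(k^{-1/2})$.
\item[(c)] If $t_k$ is deterministic, $t_k\to0$ and
$\sum_k k^{-2}t_k^{-4}<\infty$, then a.s.\ $\hat r=r$ for all large $k$ and
$\hat P_{k,\hat r}\to P$.
\end{enumerate}
\end{theorem}

Every threshold admitted by \citet{CS} is admitted in (b), so parts (a) and (b)
contain their Theorem~9. The rate in (b) and the strong consistency in (c) are
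additions. For example, $t_k=k^{-1/5}$ satisfies both (b) and (c), however
slowly $c_k$ tends to zero.

\section{Allowing the Coefficients to Be Random}\label{sec:ran}

Suppose that \eqref{model}, A1) and, where it is used, \eqref{v} hold
conditionally on $\Phi$, with a nonrandom $C$. The fourth-moment bounds then
hold conditionally and hence unconditionally. Also, \eqref{key} holds at every
outcome with $\|M\|^2c_k\le\gamma$. The proofs therefore apply unchanged if
$c_k\to0$ a.s. If $c_k\to0$ only in probability, they give the same results
with each a.s.\ statement replaced by its counterpart in probability.

\section{Discussion}\label{sec:disc}

Consistency follows from \eqref{key}, read at a fixed level for the space and
at a vanishing level for the dimension. Chen and Storey also obtain Normal
limits in their Proposition~4 and Lemma~8. These are not conclusions of the
main theorem, and we neither use nor reprove them.

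The eighth moments in A1) let us avoid any assumption on how the matrices $Y$
for different $k$ are related. If they arise by appending rows, then bounded
$\E[y_{ij}^4]$ and $\E[v(y_{ij})^2]$ suffice for Theorems~\ref{thm:as},
\ref{thm:rank} and \ref{thm:main}(a,b). Indeed, in that case
$\E\|S_k\|^2=O(k^{-1})$, which gives the rate, and
$S_k-S_{k-1}=(X_k-\E X_k-S_{k-1})/k$. By Cauchy--Schwarz,
\[
\E\bigl|\|S_k\|^2-\|S_{k-1}\|^2\bigr|
\le\E\bigl[\|S_k-S_{k-1}\|\,\|S_k+S_{k-1}\|\bigr]=O(k^{-3/2}).
\]
This is summable, so $\|S_k\|^2$ converges a.s., and Fatou's lemma shows that
the limit is zero. This classical form of the strong law then replaces
Lemma~\ref{lem:mom}.

\begin{thebibliography}{99}
\bibitem[Bernstein et~al.(2026)]{Bern}
A.~Bernstein, L.~R. Goldberg, N.~Gunther, A.~Kercheval, T.~Lan, Y.~Lin and
D.~Yao. Principal component error in high-dimensional factor models.
arXiv:2609.20550, 2026.

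\bibitem[Bhatia(1997)]{Bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Chandak and Yun(2026)]{CY}
R.~Chandak and H.~Yun. Cross-subspace alignment and dimension selection:
asymptotic geometry and phase transitions. arXiv:2611.35181, 2026.

\bibitem[Chen and Storey(2015)]{CS}
X.~Chen and J.~D. Storey. Consistent estimation of low-dimensional latent
structure in high-dimensional data. arXiv:1510.03497, 2015.

\bibitem[Davis and Kahan(1970)]{DK}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III.
\emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem[Hoffman and Wielandt(1953)]{HW}
A.~J. Hoffman and H.~W. Wielandt. The variation of the spectrum of a normal
matrix. \emph{Duke Math. J.}, 20:37--39, 1953.

\bibitem[Leek(2011)]{Leek}
J.~T. Leek. Asymptotic conditional singular value decomposition for
high-dimensional genomic data. \emph{Biometrics}, 67:344--352, 2011.

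\bibitem[Liu et~al.(2016)]{ePCA}
L.~T. Liu, E.~Dobriban and A.~Singer. $e$PCA: high dimensional exponential
family PCA. arXiv:1611.05550, 2016.

\bibitem[Morris(1982)]{Morris}
C.~N. Morris. Natural exponential families with quadratic variance functions.
\emph{Ann. Statist.}, 10:65--80, 1982.

\bibitem[van Waaij et~al.(2023)]{vW}
J.~van Waaij, S.~Li, G.~Garcia-Erill, A.~Albrechtsen and C.~Wiuf. Evaluation of
population structure inferred by principal component analysis or the admixture
model. arXiv:2302.04596, 2023.

\bibitem[Walk(2005)]{Walk}
H.~Walk. Strong laws of large numbers by elementary Tauberian arguments.
\emph{Monatsh. Math.}, 144:329--346, 2005.

\bibitem[Yu et~al.(2015)]{YWS}
Y.~Yu, T.~Wang and R.~J. Samworth. A useful variant of the Davis--Kahan theorem
for statisticians. \emph{Biometrika}, 102:315--323, 2015.
\end{thebibliography}

\appendix

\section{Relationship to Earlier Work}\label{app:rel}

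\paragraph{Other proofs.}
\citet{CS} split $k^{-1}Y^TY$ into four terms and apply the strong law of
\citet{Walk} to three kinds of entries. They treat the eigenvalues by the
theorem of \citet{HW} and follow the eigenspaces cluster by cluster. For the
rate they prove a central limit theorem in dimension $2n^2$, which is where
their A3) enters.

The closest later result that we know of is Theorem~4 of \citet{vW}. It gives
a.s.\ convergence of the projection for binomial data, with independent and
identically distributed rows of $\Phi$ and a prescribed dimension.
\citet{Bern} use the a.s.\ limit of the Gram matrix when its noise part is a
multiple of the identity. \citet{ePCA} obtain a rate for a related diagonally
adjusted matrix from moment bounds.

The shortest route to the full theorem from standard results, as far as we
know, has four parts: a strong law for the limit, Chebyshev's inequality for
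the rate, Weyl's inequality for the eigenvalues and the dimension, and the
theorem of \citet{DK} or its variant in \citet{YWS} for the space. Three of
these are quoted theorems with proofs of their own. Here one expansion replaces
the first two parts, and the identity \eqref{id} replaces the last two. The
saving comes from cutting at a level. An eigenvalue of $A$ and one of $B$ on
opposite sides of $t$ are automatically at least $g$ apart. So the eigenvalues
of $A$ need not be located beforehand, and the equality of the two dimensions
is a conclusion.

\paragraph{Sources of the ideas.}
The ingredients are classical. Lemma~\ref{lem:mom} is Cantelli's fourth-moment
argument. The identity \eqref{id} is the first step of \citet{HW}, whose second
step, an optimization over doubly stochastic matrices, is not needed here.
Applying the identity to a function of the eigenvalues is the usual way to
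prove Lipschitz bounds for matrix functions in the Frobenius norm
\citep[see][]{Bhatia}. The eigenvalue bound in Lemma~\ref{lem:cut} is a weak
form of Weyl's inequality, and the projection bound is of Davis--Kahan type.
\citet{CY} give a bound of that type for spaces of unequal dimensions. The
estimator is due to \citet{CS}, following \citet{Leek}. Our contribution is to
reduce the theorem to \eqref{key}, with $H_k$ in place of $H$.

\paragraph{The meaning of convergence.}
\citet{CS} write their last conclusion as
$\Pr(\hat\Pi_M\triangle\Pi_M=\varnothing)\to1$, and they use similar notation
for the a.s.\ limits. As statements about sets these are false. Take $M=(1,1)$,
let all entries of $\Phi$ be $1$, and let the $y_{ij}$ be independent
exponential variables with mean $1$, with $v(y)=y^2/2$. Their hypotheses hold.
With either $\hat D_k=D_k$ or the estimate of Section~\ref{sec:exp}, the two
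diagonal entries of $\hat R_k$ are independent and continuously distributed, so
a.s.\ they differ for every $k$. But $(1,1)^T$ is an eigenvector of a symmetric
$2\times2$ matrix only if its diagonal entries agree. Hence no span of
eigenvectors of $\hat R_k$ ever equals $\Pi_M$. This is why we state the limits
through projections. We also read their count of leading eigenvectors as the
dimension of the span, as they do in the text after their Corollary~3.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:mom}}

An entry of $S_k$ has the form $k^{-1}\sum_i z_i$, where the $z_i$ are
independent and centered with $\E z_i^4\le16C$. In the expansion of
$\E(\sum_i z_i)^4$, a term vanishes unless its four indices split into two
equal pairs. At most $3k^2$ terms remain, and each is at most $16C$ by
Cauchy--Schwarz. Since $\|S_k\|^4\le n^2\sum_{j,l}(S_k)_{jl}^4$, the moment
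bound follows. It implies $\E\sum_k\|S_k\|^4<\infty$, so $\|S_k\|\to0$ a.s.
Markov's inequality gives the rate. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}

Write $A=\sum_i a_iu_iu_i^T$ and $B=\sum_j b_jw_jw_j^T$, with orthonormal bases
$(u_i)$ and $(w_j)$ and with $a_i=\lambda_i(A)$ and $b_j=\lambda_j(B)$. Every
row and every column of the array $p_{ij}=(u_i^Tw_j)^2$ sums to $1$. Since
$u_i^T(A-B)w_j=(a_i-b_j)u_i^Tw_j$,
\begin{equation}\label{id}
\|A-B\|^2=\sum_{i,j}(a_i-b_j)^2p_{ij}.
\end{equation}
Put $d_{ij}=1_{\{a_i>t\}}-1_{\{b_j>t\}}$. The row and column sums, and
\eqref{id} applied to the two projections, give
\[
N_t(A)-N_t(B)=\sum_{i,j}d_{ij}p_{ij},\qquad
\|P_t(A)-P_t(B)\|^2=\sum_{i,j}d_{ij}^2p_{ij}.
\]
If $d_{ij}\ne0$, then $t$ lies between $a_i$ and $b_j$, so
$|a_i-b_j|\ge|t-b_j|\ge g$. Thus in every case
\[
|d_{ij}|=d_{ij}^2\le(a_i-b_j)^2/g^2 .
\]
Multiplying by $p_{ij}$ and summing proves the two displayed inequalities of
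the lemma.

For the eigenvalue bound, assume by symmetry that $a_m\ge b_m$. On the block
$i\le m\le j$ we have $a_i-b_j\ge a_m-b_m$. The $p_{ij}$ in this block sum to
at least $1$, because the first $m$ rows sum to $m$ and the first $m-1$ columns
sum to $m-1$. So \eqref{id} gives $\|A-B\|^2\ge(a_m-b_m)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:as}}

By \eqref{tri}, $\xi_k\to0$ and $\hat R_k\to H$ a.s., and the eigenvalues
converge by Lemma~\ref{lem:cut}. For large $k$, \eqref{key} with $t=\gamma$
shows that
\begin{equation}\label{fixed}
\xi_k<\gamma\quad\Longrightarrow\quad
\hat\alpha_{k,r}>\gamma\ge\hat\alpha_{k,r+1}
\quad\text{and}\quad\|\hat P_{k,r}-P\|\le\xi_k/\gamma .
\end{equation}
This gives the claims about the leading eigenspaces. If $\alpha_i$ is simple,
choose $t<\alpha_i<t'$ so that $[t,t']$ contains no other eigenvalue of $H$. By
Lemma~\ref{lem:cut} with $B=H$, the matrix $P_t(\hat R_k)-P_{t'}(\hat R_k)$
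eventually equals $\hat u_{k,i}\hat u_{k,i}^T$ and converges to
$P_t(H)-P_{t'}(H)$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

By \eqref{tri}, $\xi_k=\Op(\rho_k)$ and $\|\hat R_k-H\|=\Op(\tau_k)$. With
Lemma~\ref{lem:cut}, this is the first claim. Under the conditions on $t_k$,
the event $\xi_k<t_k\le\gamma$ has probability tending to one. On this event,
for large $k$, \eqref{key} with $t=t_k$ gives $\hat r=r$, and then
\eqref{fixed} gives $\|\hat P_{k,\hat r}-P\|\le\xi_k/\gamma$. Finally,
Lemma~\ref{lem:cut} with $B=H_k$ shows, for large $k$, that
$|\hat\alpha_{k,i}|\le\xi_k$ if $i>r$ and $\hat\alpha_{k,i}\ge2\gamma-\xi_k$ if
$i\le r$. Dividing by $t_k$ gives the remaining limits. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:mom} to $X_i=\diag(v(y_{i1}),\dots,v(y_{in}))$, for which
$\|S_k\|=\varepsilon_k$. It gives $\varepsilon_k\to0$ a.s.\ and
$\rho_k=\Op(k^{-1/2})$, so (a) and (b) follow from Theorems~\ref{thm:as}
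and~\ref{thm:rank}. With \eqref{tri}, it also gives $\E\xi_k^4=O(k^{-2})$.
Under the conditions of (c), therefore, $\E\sum_k(\xi_k/t_k)^4<\infty$, and so
$\xi_k/t_k\to0$ a.s. Now \eqref{key} with $t=t_k$ proves (c). \qed

\end{document}
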